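# How Many Packings Does a Kidney Exchange Lottery Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fair mechanisms for kidney exchange randomize over packings of cycles and paths. To draw such a lottery in public, one would like a short list of packings. We determine how short the list can be when every exchange has at most $L$ vertices and each patient may lose an additive $\epsilon$ in probability. For pairwise exchange the answer is $\Theta(1/\epsilon)$. We show that for every fixed $L\ge 3$ it is $\Theta(1/\epsilon^4)$. The upper bound holds for every lottery on every compatibility graph, with no dependence on the size or the degrees of the graph. The list can be computed in polynomial time from an explicit description of the lottery. The lower bound exhibits a lottery, on an exponentially large pool, that no shorter list approximates, even with unequal probabilities. The short list may use new packings that are not of maximum cardinality, and we show that this is unavoidable.

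## 1 Introduction

A patient who needs a kidney often has a willing donor with whom she is incompatible. Exchange programs pool such pairs. They arrange donations along short cycles, and along paths that begin with a nondirected donor (NDD). A collection of disjoint cycles and paths is a *packing*. Usually no packing serves everyone, so it is natural to choose one by lottery. Such a lottery is easy to audit if the program publishes a numbered list of packings and draws one number in public. There are then two questions:

- (Q1) With what probability should each patient be served?
- (Q2) How many packings must be listed to deliver those probabilities?

Most of the literature concerns (Q1). Roth, Sönmez, and Ünver [17] found a Lorenz dominant lottery for pairwise exchange, and Farnadi et al. [6] computed fair lotteries with longer cycles. Chang, Khare, and Shmoys [3] optimize concave fairness objectives using an oracle for the packing problem. Their model asks for a lottery on a constant number of packings, although their guarantees give only polynomially many. That request is our starting point.

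García-Soriano and Bonchi [9] raise (Q2) for matchings, and Flanigan, Kehne, and Procaccia [7] study it for citizens' assemblies. For a pool of $n$ vertices with three-way exchanges, the best published bounds that we know are the generic ones. Carathéodory's theorem gives $n+1$ packings. Independent sampling gives $O(\epsilon^{-2}\log n)$ packings with error $\epsilon$, as shown by Althöfer [2] and by Lipton and Young [13]. The local lemma does not remove the logarithm, because a lottery can correlate patients who are arbitrarily far apart. Local repair does not obviously help either, since serving one unlucky patient displaces several others.

**Our contributions.** We answer (Q2) up to a constant factor for each fixed bound $L$ on the size of an exchange.

Theorem 1 replaces any lottery by a uniform lottery on $O(L^8\epsilon^{-4})$ packings, in which no patient loses more than $\epsilon$. In particular, every coordinate of the leximin or Nash optimal vector can be guaranteed up to $\epsilon$ by a list whose length is independent of the pool. The proof repeatedly halves the list and controls all patients' losses through a single eigenvalue.

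Theorem 2 shows that $\Omega(\epsilon^{-4})$ packings can be necessary for every fixed $L\ge3$. So the sampling exponent 2 cannot be kept once $\log n$ is removed. The proof uses Brouwer's theorem to find a group of patients against whom almost the whole list is biased.

These are worst-case results, and we have not optimized the constants. The lower bound concerns approximating a given lottery, which we do not claim to be optimal for a particular fairness objective. Paths of unbounded length are not covered.

## 2 Model

An instance is a directed compatibility graph on a set $V$ of $n$ vertices, together with a bound $L$. An *exchange* is a directed cycle, or a directed path from an NDD, with at most $L$ vertices. A *lottery* is a distribution over packings of exchanges, and $q_v$ is the probability that it covers $v$. A *$K$-ticket lottery* is uniform on a list of $K$ packings, with repetitions allowed.

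A lottery with marginals $\hat q$ is an *$\epsilon$-approximation* of one with marginals $q$ if
$$\hat q_v\ge q_v-\epsilon\qquad\text{for every } v\in V.$$
Let $K_L(\epsilon)$ be the least $K$ such that every lottery, in every instance with bound $L$, has an $\epsilon$-approximation supported on at most $K$ packings.

### 2.1 Pairwise Exchanges

The case $L=2$ follows from standard matroid theory.

**Proposition 1.** $K_2(\epsilon)=\Theta(1/\epsilon)$.

*Proof.* The vertex sets that a matching can cover are the independent sets of a matroid [4]. Let $K=\lceil1/\epsilon\rceil$, and replace each $v$ by $\lfloor Kq_v\rfloor$ parallel copies. A set of rank $s$ has at most $Ks$ copies, so the matroid partition theorem [4] splits the copies into $K$ independent sets. For the lower bound, take the uniform lottery on the edges of a star with $\lfloor 1/(2\epsilon)\rfloor$ leaves. ∎

### 2.2 Can Every Listed Packing Be Maximum?

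We use a version of the usual gadget for three-dimensional matching [10]. A *wheel* on terminals $u_1,\dots,u_s$, where $s\ge2$, has the following parts for each $l\in\mathbb Z_s$:

- a directed triangle $\kappa_l\to\alpha_l\to\beta_l\to\kappa_l$;
- a 2-cycle between $\beta_l$ and $\alpha_{l+1}$;
- a *spoke* from $\kappa_l$ to $u_l$, which is a path of $2L$ edges, each of them a 2-cycle.

All vertices other than the terminals are private to the wheel.

**Lemma 1.** Let $L\ge3$, and suppose there are no NDDs. Without changing the covered set, we may assume that a packing meets the private vertices of a wheel only in its triangles and 2-cycles. If all private vertices are covered, the wheel covers either all of its terminals (it is *on*) or none of them (it is *off*). Both states are possible.

*Proof.* A cycle of length at least three that uses a spoke edge must traverse the whole spoke, and is too long. Apart from triangles and 2-cycles, this leaves the two cycles that go around the wheel. One covers the same vertices as all the triangles. The other covers the same vertices as all the pairs $\beta_l\alpha_{l+1}$.

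Suppose all private vertices are covered. Triangle $l$ is used exactly when $\beta_l\alpha_{l+1}$ is not, which happens exactly when triangle $l+1$ is used. By parity, a spoke covers its terminal exactly when its triangle is used. ∎

**Proposition 2.** Fix $L\ge3$. There are arbitrarily large instances in which a lottery over maximum-cardinality packings gives every vertex probability at least $1/2$, but $\Omega(\log n)$ such packings are needed to give every vertex positive probability.

*Proof.* Let $R$ be even, and let $S$ range over the subsets of $[R]$ of size $R/2$. For each $S$, create a directed triangle on $p_S,y_S,z_S$, identifying $z_S$ with $z_{[R]\setminus S}$. Add a vertex $h$. For each $j\in[R]$, add a wheel on $\{h\}\cup\{y_S:j\notin S\}$.

A packing covers at most half of the vertices $p_S$. Turning on wheel $j$ alone, and using the triangles with $j\in S$, covers half of them and every other vertex. Hence every maximum packing covers all the other vertices. It therefore turns on exactly one wheel $j$, and it covers $p_S$ only if $j\in S$.

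A uniform $j$ gives every vertex probability at least $1/2$. Any $R/2$ choices of $j$ miss some $S$, and $n=O(R2^R)$. ∎

A constant-size list must therefore be allowed to leave the family of maximum packings. Corollary 1 shows that it need not leave by much.

## 3 Lotteries of Constant Size

The upper bound uses only the sizes of the exchanges, so we state it for packings of edges in a hypergraph. All implicit constants in this section are absolute.

**Theorem 1.** Consider a lottery over the packings of a hypergraph whose edges have at most $L$ vertices. For every $K\ge1$, there is a $K$-ticket lottery with
$$\hat q_v\ge q_v-O(L^2K^{-1/4})\qquad\text{for every } v.$$
If the lottery is given as an explicit list of packings and probabilities, the tickets can be found in time polynomial in $K$ and the input size.

**Corollary 1.** Let $\mathrm{OPT}$ be the maximum number of transplants in an instance with bound $L$.

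(a) Every lottery has an $\epsilon$-approximation with $O(L^8\epsilon^{-4})$ tickets that loses at most $\epsilon\,\mathrm{OPT}$ transplants in expectation.

(b) Every lottery over packings with $\mathrm{OPT}$ transplants has an $\epsilon$-approximation with $O(L^8\epsilon^{-8})$ tickets, each having at least $(1-\epsilon)\mathrm{OPT}$ transplants.

*Proof.* Add $\mathrm{OPT}$ new vertices, called counters. In each packing of the lottery, attach distinct counters to the exchanges, one per transplant. The resulting edges have at most $2L$ vertices, and any packing of them covers as many counters as it performs transplants. Theorem 1 now gives (a).

For (b), apply (a) with accuracy $\epsilon^2/2$. By Markov's inequality, at most an $\epsilon/2$ fraction of the tickets are too small. Replace those by a maximum packing. ∎

Our outline is familiar from discrepancy theory: we halve the list repeatedly [14], and perform each halving by partial coloring [15]. Esfandiari and Kortsarz [5] also combine matchings two at a time, to reduce variance in pairwise exchange. Second-order analysis of a potential on a subspace appears in Pesenti and Vladu [18]. The difficulty here is that there may be far more patients than packings, so different patients must be allowed to keep different halves of the list.

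### 3.1 Halving a List

Let $G_1,\dots,G_k$ be graphs on $V$ of maximum degree at most $D$. Let $P_i$ be the adjacency matrix of $G_i$ divided by $D$, and let $a\in[-1,1]^{V\times[k]}$. We write $\mathbb E_i$ for the average over $i\in[k]$.

For $x\in[-1,1]^{V\times[k]}$, define a symmetric nonnegative matrix $B(x)$ and numbers $U_v(x)$ by
$$B_{vv}=\big(\mathbb E_i\,a_{vi}x_{vi}\big)_+,\qquad B_{uv}=\mathbb E_i\,P_i(u,v)|x_{ui}-x_{vi}|\quad(u\ne v),\qquad U_v=\mathbb E_i\sqrt{1-|x_{vi}|}.$$
These measure imbalance, disagreement between neighbors, and distance from a vector of signs.

**Lemma 2.** There is an $x$ with $\lambda_{\max}(B(x))=O(k^{-1/4})$ and $\max_vU_v(x)=O(k^{-1/4})$.

*Proof of Theorem 1, apart from the running time.* Consider a list of $2k$ packings $C_1^+,C_1^-,\dots,C_k^+,C_k^-$, with marginals $q$. Join two distinct vertices in $G_i$ if one lies in an edge of $C_i^+$, the other lies in an edge of $C_i^-$, and these two edges intersect. We may take $D=2L^2$. Put
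$$a_{vi}=\mathbf 1[C_i^-\text{ covers }v]-\mathbf 1[C_i^+\text{ covers }v].$$
Take $x$ from Lemma 2, and let $s_{vi}=\operatorname{sgn}x_{vi}$, with $\operatorname{sgn}0=1$.

Write $\lambda=\lambda_{\max}(B(x))$. For every nonempty $S\subseteq V$ we have $\mathbf 1_S^TB\mathbf 1_S\le\lambda|S|$, so some $v\in S$ has $\sum_{u\in S}B_{uv}\le\lambda$. Repeatedly placing such a vertex last gives an order with
$$\sum_{u\prec v}B_{uv}\le\lambda\qquad\text{for every }v.$$

For each $i$, vertex $v$ *claims* its edge in $C_i^{s_{vi}}$, if it has one. The claim is rejected if an earlier neighbor of $v$ in $G_i$ has the opposite sign. Let $C_i$ consist of the edges with at least one unrejected claim. Two distinct intersecting claimed edges come from opposite sides, so their claimants are adjacent and have opposite signs. The later claim is rejected, and therefore $C_i$ is a packing.

The fraction of indices at which $v$ makes a claim is
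$$q_v-\tfrac12\mathbb E_i\,a_{vi}s_{vi}\ge q_v-\tfrac12(B_{vv}+U_v).$$
If $u$ causes a rejection at index $i$, then $1\le(1-|x_{vi}|)+|x_{ui}-x_{vi}|$. So the fraction of indices with a rejection is at most $U_v+D\lambda$. Thus passing to $C_1,\dots,C_k$ costs each vertex $O(L^2k^{-1/4})$.

Finally, let $2^J$ be the least power of two that is at least the support size of the given lottery. Round its probabilities down to multiples of $1/(2^JK)$, and pad with empty packings. This costs at most $1/K$. Now halve $J$ times. The losses form a geometric series with sum $O(L^2K^{-1/4})$. ∎

### 3.2 A Partial Coloring Step

**Lemma 3.** Suppose that $1/k\le p\le1$, that $\max_vU_v(x)\le p$, and that $\lambda_{\max}(B(x))\le p$. Then there are a point $x'$ and a number $\lambda'\le\lambda_{\max}(B(x))+O(p^{3/4}k^{-1/4})$ such that
$$\lambda_{\max}(B(x'))\le\lambda',\qquad \max_vU_v(x')\le\tfrac{23}{24}p+\lambda'.$$

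*Proof of Lemma 2.* Let $p_j=(47/48)^j$. The error terms of Lemma 3 for $p_0,p_1,\dots$ sum to at most $\lambda^*=ck^{-1/4}$, for a constant $c\ge1$. Start from $x=0$, where $B=0$ and $U_v=1$. As long as $p_j\ge48\lambda^*$, Lemma 3 applies with $p=p_j$. It keeps $\lambda_{\max}(B)\le\lambda^*$ and gives $\max_vU_v\le p_{j+1}$. When the process stops, $\max_vU_v\le48\lambda^*$. ∎

The idea behind Lemma 3 is to minimize a top eigenvalue. If $d$ eigenvalues lie near the top, then a perturbation need only respect $d$ linear constraints. The same $d$ eigenvectors provide $kd$ directions in which neighbors move almost together. The ratio of directions to constraints is $k$, whatever the size of the pool.

*Proof of Lemma 3.* Set
$$\eta=(pk)^{-1/4}\le1,\qquad\gamma=p\eta,\qquad\delta=p\eta^3.$$
Then $1/k=p\eta^4$, and the error allowed by the lemma is $O(\gamma)$. Let $r_{vi}=1-|x_{vi}|$ and $w_{vi}=\sqrt{r_{vi}}$, and abbreviate $U_v(x)$ to $U_v$. We seek
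$$x'_{vi}=x_{vi}+r_{vi}y_{vi},\qquad y\in[-1,1]^{V\times[k]}.$$

**The potential.** Let $\phi(z)=\sqrt{z^2+\eta^2}$. It satisfies
$$|\phi'|\le1,\qquad0\le\phi''\le1/\eta,\qquad z^2\phi''\le\eta,\qquad0\le\phi-z\phi'\le\eta.$$
Let $g$ vanish on $(-\infty,0]$, with $g'(t)=3(t/\gamma)^2-2(t/\gamma)^3$ on $[0,\gamma]$ and $g'=1$ afterwards. Then $g$ is convex and $C^2$, with $g''\le2/\gamma$ and $t_+-\gamma\le g(t)\le t_+$.

For an edge $uv$ of $G_i$, labeled so that $r_{ui}\ge r_{vi}$, put
$$m_{uvi}(y)=m_{vui}(y)=|x_{ui}-x_{vi}+(r_{ui}-r_{vi})y_{ui}|.$$
This function is affine on the cube, because $r_{ui}-r_{vi}\le|x_{ui}-x_{vi}|$. Moreover,
$$|x'_{ui}-x'_{vi}|\le m_{uvi}(y)+r_{vi}\,\phi(y_{ui}-y_{vi}).\tag{1}$$

Define symmetric matrices with zero diagonal by
$$\begin{aligned}
M_{uv}&=\mathbb E_i\,P_i(u,v)\,m_{uvi}(y),\\
W_{uv}&=\mathbb E_i\,P_i(u,v)\min(r_{ui},r_{vi})\,\phi(y_{ui}-y_{vi}),\\
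T_{uv}&=\mathbb E_i\,P_i(u,v)\max(r_{ui},r_{vi}).
\end{aligned}$$
Since $\max(r_{ui},r_{vi})\le\min(r_{ui},r_{vi})+|x_{ui}-x_{vi}|$, the matrix $T$ is entrywise at most $B(x)$ plus a symmetric matrix with row sums at most $p$. Hence $\|T\|\le2p$.

Next put
$$b_v=\mathbb E_i\,a_{vi}x'_{vi},\qquad c_v=-\mathbb E_i\,w_{vi}\operatorname{sgn}(x_{vi})y_{vi},\qquad t_v=\mathbb E_i\,w_{vi}\big(\tfrac12-y_{vi}^2\big),$$
and define
$$A(y)=\operatorname{diag}\big(g(b_v)+g(c_v)+g(t_v)\big)+M+W+\eta T+\frac\gamma n\mathbf 1\mathbf 1^T.$$
The variable $y_{vi}$ occurs only in row and column $v$. Writing $\partial_{vi}$ for its partial derivative, we have
$$|\partial_{vi}A_{vv}|\le\frac{4w_{vi}}k,\qquad|\partial_{vi}A_{uv}|\le\frac{P_i(u,v)\,r_{vi}}k\quad(u\ne v).\tag{2}$$

All entries of $A$ are positive. Its top eigenvalue $\Lambda(y)$ is therefore simple, is a $C^2$ function of $y$, and has a positive unit eigenvector $\psi$. Fix a minimizer $y$ of $\Lambda$ on the cube. We will prove that
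$$\Lambda\le\lambda_{\max}(B(x))+O(\gamma).\tag{3}$$

This implies the lemma with $\lambda'=\Lambda+\gamma$. Indeed, (1) gives $B(x')\le A+\gamma I$ entrywise. Also $c_v,t_v\le\lambda'$, because $A_{vv}\le\Lambda$. Finally, $1-|x'_{vi}|\le r_{vi}(1-\operatorname{sgn}(x_{vi})y_{vi})$, and $\sqrt{1-z}\le1-z/2-z^2/12$ on $[-1,1]$. Therefore
$$U_v(x')\le\tfrac{23}{24}U_v+\tfrac12c_v+\tfrac1{12}t_v\le\tfrac{23}{24}p+\lambda'.$$

**Optimality conditions.** Let $\sigma_{vi}=1-y_{vi}^2$ and $\Sigma=\operatorname{diag}(\sigma)$. We use only three consequences of minimality:

- (S1) $\sigma_{vi}\,\partial_{vi}\Lambda=0$ for all $v$ and $i$.
- (S2) $\Sigma\,\nabla^2\Lambda\,\Sigma$ is positive semidefinite.
- (S3) $\sum_iy_{vi}\,\partial_{vi}\Lambda\le0$ for all $v$.

The first two hold because interior coordinates can move in both directions. The third holds because the variables of $v$ can be scaled towards zero.

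**Eigenvectors near the top.** Let $\mathcal U$ be the span of the eigenvectors of $A$ with eigenvalue at least $\Lambda-\delta$, and let $d=\dim\mathcal U\ge1$. For any $f\in\mathbb R^V$, with $h_v=f_v/\psi_v$, the equation $A\psi=\Lambda\psi$ gives
$$\tfrac12\sum_{u,v}A_{uv}\psi_u\psi_v(h_u-h_v)^2=\Lambda\|f\|^2-f^TAf.\tag{4}$$
We have $A\ge\eta T$ entrywise and $\|T\|\le2p$. So every unit vector $f\in\mathcal U$ satisfies
$$\sum_{u,v}T_{uv}\psi_u\psi_v(h_u-h_v)^2\le2p\eta^2,\qquad\sum_{u,v}T_{uv}\psi_u\psi_v|h_uh_v|\le2p.\tag{5}$$

**The second-order condition.** We claim that some unit vector $f\in\mathcal U$ has
$$\sum_vf_v^2\,g'(t_v)\,U_v=O(\gamma).\tag{6}$$

For $\mathbf f=(f^1,\dots,f^k)\in\mathcal U^k$, let dots denote derivatives in the direction $\xi_{vi}=\sigma_{vi}f^i_v/\psi_v$. Define matrices $Z_i$ by
$$Z_i(u,v)=\sigma_{vi}\,\partial_{vi}A_{uv}\quad(u\ne v),\qquad Z_i(v,v)=\tfrac12\sigma_{vi}\,\partial_{vi}A_{vv}.$$
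With $H_i=\operatorname{diag}(f^i_v/\psi_v)$, we have $\dot A=\sum_i(Z_iH_i+H_iZ_i^T)$. Also $\sigma_{vi}\partial_{vi}\Lambda=2\psi_v(Z_i^T\psi)_v$, so (S1) says that $Z_i^T\psi=0$. Consequently
$$\dot A\psi=\sum_iZ_if^i.$$

Let $\mathcal T\subseteq\mathcal U^k$ be the subspace on which this vector is orthogonal to $\mathcal U$. Its codimension is at most $d$. If $(\lambda_l,\psi^l)$ are the other eigenpairs of $A$, the standard perturbation formula is
$$\ddot\Lambda=\psi^T\ddot A\psi+2\sum_l\frac{\langle\psi^l,\dot A\psi\rangle^2}{\Lambda-\lambda_l}.$$
On $\mathcal T$, only terms with $\Lambda-\lambda_l>\delta$ survive. Thus (S2) gives $Q_-\le Q_+$ on $\mathcal T$, where
$$\begin{aligned}
Q_-(\mathbf f)&=\frac2k\sum_{v,i}g'(t_v)\,w_{vi}\,\sigma_{vi}^2\,(f^i_v)^2,\\
Q_+(\mathbf f)&=\frac2\gamma\sum_v\psi_v^2\big(\dot b_v^2+\dot c_v^2+\dot t_v^2\big)+\psi^T\ddot W\psi+\frac2\delta\Big\|\sum_iZ_if^i\Big\|^2.
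\end{aligned}$$
Both are positive semidefinite forms on $\mathcal U^k$, and $Q_-$ has norm at most $2/k$. Splitting the trace between $\mathcal T$ and its orthogonal complement gives
$$\operatorname{tr}Q_-\le\operatorname{tr}Q_++2d/k.\tag{7}$$

To compute the traces, fix a member $f$ of an orthonormal basis of $\mathcal U$. We sum over the $k$ tuples that have $f$ in one position and zero elsewhere. The three terms of $Q_+$ contribute as follows.

1. The first contributes at most $(2/\gamma)(6p/k)\le12\gamma$.

2. Since $z\mapsto1-z^2$ is 2-Lipschitz on $[-1,1]$ and takes values in $[0,1]$,
$$(\sigma_{ui}h_u-\sigma_{vi}h_v)^2\le8(y_{ui}-y_{vi})^2|h_uh_v|+2(h_u-h_v)^2.$$
By (5) and the bounds on $\phi''$, the second term contributes at most $8\eta\cdot2p+(2/\eta)\cdot2p\eta^2=20\gamma$.

3. By (2), $|Z_i|\le k^{-1}(P_i+2I)\operatorname{diag}(w_{\cdot i})$ entrywise. Hence $\sum_i\|Z_if\|^2\le9p/k$, and the third term contributes at most $18\gamma$.

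For $Q_-$, note that $g'(t_v)>0$ implies $\mathbb E_iw_{vi}\sigma_{vi}=t_v+U_v/2>U_v/2$. Cauchy–Schwarz then gives $\mathbb E_iw_{vi}\sigma_{vi}^2\ge U_v/4$. So $f$ contributes at least $\frac12\sum_vf_v^2g'(t_v)U_v$ to $\operatorname{tr}Q_-$. Dividing (7) by $d$, and using $1/k\le\gamma$, shows that some basis vector satisfies (6).

**The first-order condition.** Fix such an $f$, and let $A'=\sum_{v,i}y_{vi}\,\partial_{vi}A$. Multiply (S3) by $h_v^2$ and sum over $v$. The result is
$$\sum_vf_v^2A'_{vv}+\sum_{u\ne v}\psi_u\psi_v\big(h_u^2\alpha_{uv}+h_v^2\alpha_{vu}\big)\le0,\qquad\text{where }\alpha_{uv}=\sum_iy_{ui}\,\partial_{ui}A_{uv}.$$
Replacing both $h_u^2$ and $h_v^2$ by $h_uh_v$ turns the left side into $f^TA'f$. By (2), $|\alpha_{uv}|\le T_{uv}$, so the replacement changes it by at most
$$\sum_{u,v}T_{uv}\psi_u\psi_v|h_u-h_v|\,(|h_u|+|h_v|)\le6\gamma.$$
Here we used $|h_u|+|h_v|\le2\sqrt{|h_uh_v|}+|h_u-h_v|$, Cauchy–Schwarz, and (5). Thus $f^TA'f\le6\gamma$.

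It remains to examine $A-A'$, one part at a time.

- The affine part $M$ contributes $M(0)$, which is exactly the off-diagonal part of $B(x)$.
- The part $W$ contributes a matrix with entries between $0$ and $\eta T_{uv}$. Together with the two constant parts, this has norm at most $5\gamma$.
- By convexity, $g(b_v)+g(c_v)$ contributes at most its value at $y=0$, which is at most $B(x)_{vv}$.
- The part $g(t_v)$ contributes $g(t_v)+2g'(t_v)\,\mathbb E_iw_{vi}y_{vi}^2$. Since $g(t)\le tg'(t)$, this is at most $\frac32g'(t_v)U_v$.

Therefore
$$\Lambda-\delta\le f^TAf\le f^TB(x)f+11\gamma+\tfrac32\sum_vf_v^2\,g'(t_v)\,U_v.$$
Together with (6), this proves (3). ∎

### 3.3 Running Time

*Proof of the running time in Theorem 1.* Lemma 3 is used polynomially many times, with $k$ polynomially bounded. Its choice of a minimizer is the only nonconstructive step. Below, "polynomial" means polynomial in $n$ and $k$.

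Throughout the cube, $\Lambda=O(1)$ and every entry of $A$ is at least $\gamma/n\ge1/(nk)$. Hence every $\psi_v$ is at least inverse polynomial. For a unit vector $f\perp\psi$, identity (4) gives
$$\Lambda-f^TAf\ge\frac\gamma{2n}\sum_{u,v}\psi_u^2\psi_v^2(h_u-h_v)^2=\frac\gamma n,$$
so the spectral gap is also at least inverse polynomial. It follows that the gradient of $\Lambda$, its Hessian, and the Lipschitz constant of its Hessian are polynomially bounded.

If (S1)–(S3) hold up to an additive $\zeta$, then each inequality in the proof changes by at most $\zeta$ times a polynomial. So (3) still holds for a suitable inverse polynomial $\zeta$.

If one of the conditions fails by $\zeta/2$, we take a short step. For (S1), we move along the violating coordinate, scaled by $\sigma_{vi}$. For (S2), we move along $\Sigma$ times a violating unit vector. In both cases we take the better sign. For (S3), we scale the variables of the violating vertex towards zero. A step of suitable inverse polynomial length stays in the cube and lowers $\Lambda$ by an inverse polynomial amount. The descent therefore ends after polynomially many steps. All tests have inverse polynomial slack, so polynomial precision suffices. ∎

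## 4 A Matching Lower Bound

**Theorem 2.** Fix $L\ge3$. For all sufficiently small $\epsilon$, there are an instance without NDDs and a lottery whose every $\epsilon$-approximation is supported on $\Omega(\epsilon^{-4})$ packings. Consequently $K_L(\epsilon)=\Theta(\epsilon^{-4})$.

In this section, implicit constants depend only on $L$. We arrange the patients in a Gaussian space, so that each intended packing moves kidneys in one coordinate direction. The structure of the pool forces a typical listed packing to use one direction throughout any shifted Gaussian population, provided that the shift has length at most about $1/\epsilon$. A shift by about $\epsilon$ against each of $K$ directions has length about $\epsilon\sqrt K$, and comparing these two lengths gives the exponent 4.

The construction borrows several known tools: consistency checks along expanders [16], the stability of independent sets in powers of a triangle [1, 8], induced matchings in the spirit of Ruzsa and Szemerédi [19], and the Gaussian rotation argument of Kindler and O'Donnell [12].

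### 4.1 The Pool

Let $R=\lceil\epsilon^{-5}\rceil$. Let $m$ be a positive integer to be chosen later, and put $\theta=\pi/(2m)$. Write $\mathcal N_\mu$ for the Gaussian measure on $\mathbb R^R$ with mean $\mu$ and identity covariance. Let $\Gamma$ be the law of $(\xi,\ \xi\cos\theta+\xi'\sin\theta)$, where $\xi,\xi'$ are independent standard Gaussian vectors.

**Cells.** Partition $\mathbb R$ symmetrically into finitely many intervals, with $0$ and $\pm1$ among the endpoints. We ignore boundaries, which have measure zero. Products of these intervals are *cells*. Choose the partition so that the bounded cells have diameter at most $1/m$ and cover the ball of radius $m+100\sqrt R$.

Put $n(Z,Z')=\lceil N\,\Gamma(Z\times Z')\rceil$, where $N$ is large enough that the rounding at most doubles each value. Let $n(Z)=\sum_{Z'}n(Z,Z')$, which is unchanged by reflecting a coordinate of $Z$. Give $Z$ the indices $1,\dots,n(Z)$. For distinct cells $Z,Z'$, pair $n(Z,Z')$ indices of $Z$ with as many indices of $Z'$, using each index at most once.

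**Elements, sites, and links.** An *element* is a tuple $\omega=(Z,\iota,x,d)$, where $\iota$ is an index of $Z$, $x\in\mathbb Z_3^R$, and $d\in\{1,2\}^R$. The elements are partitioned into *sites* $\{(Z,\iota,x+sd,d):s\in\mathbb Z_3\}$.

There are two kinds of *links* between elements:

- On the elements with given $Z$ and $x$, place a graph of bounded degree and edge expansion $\Omega(1)$. Such graphs exist on every number of vertices.
- Link $(Z,\iota,x,d)$ to $(Z',\iota',x,d)$ whenever the two indices are paired.

Linked elements have the same $x$, so they lie in different sites.

**Vertices and wheels.** Each site has a *center* vertex. Each element $\omega$ has three vertices called *ports*: a supply port $s_\omega$ and two demand ports $p_\omega^+,p_\omega^-$. Each element also has a wheel, whose terminals include the center of its site and the ports of the other two elements of its site.

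Each link $\omega\omega'$ has two further vertices. The first is a terminal of the wheel of $\omega$, and of the wheels of the two other elements in the site of $\omega'$. The second is defined with $\omega$ and $\omega'$ exchanged. Every wheel has bounded size.

**Transfers.** Let $u_j\in\mathbb Z_3^R$ have a zero in coordinate $j$ and ones elsewhere. Let $Z^j$ be whichever of $Z$ and its reflection in coordinate $j$ lies in $\{z_j<0\}$. For each $\omega=(Z,\iota,x,d)$ and each $j\in[R]$, add a 2-cycle between
$$s_\omega\quad\text{and}\quad p^{\pm}_{(Z^j,\ \iota,\ x+u_j,\ d)},$$
where $\pm$ is the sign of coordinate $j$ on $Z$. We call it a *transfer in direction $j$*.

The transfers in one direction are disjoint. All transfers together form a bipartite graph, so any longer cycle among them can be replaced by transfers. With Lemma 1, we may assume that every packing consists of transfers and of the triangles and 2-cycles of wheels.

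**The lottery.** Choose $(j,a)\in[R]\times\mathbb Z_3$ uniformly. Turn on the wheels of the elements with $x_j=a$, and turn off all others. This turns on one wheel per site and treats linked elements alike, so the wheels do not overlap. Add the transfers in direction $j$ between elements with $x_j=a$.

Centers and private wheel vertices are covered with probability one. A demand port in cell $Z$ is covered with probability
$$\frac23+\frac1{3R}\,\big|\{j:z_j<0\text{ on }Z\}\big|.\tag{8}$$

### 4.2 The Structure of an Arbitrary Packing

Given a packing, call a site *sound* if its center and all private vertices of its wheels are covered. A sound site has exactly one wheel on, and we call that wheel's element *selected*. In a sound site, only the ports of the selected element can be used by transfers. If a link joins two sound sites, its ends are both selected or both unselected, since otherwise one of its vertices would be covered twice.

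**Lemma 4.** Fix a packing and a cell $Z$, and let $\rho$ be the fraction of its sites that are unsound. There is a *label* $(j,a)$ such that all but an $O(\rho)$ fraction of the elements of $Z$ lie in sound sites and are selected exactly when $x_j=a$.

We call the exceptional elements *deviant*.

*Proof.* We may assume that $\rho$ is smaller than a suitable constant. Select one element arbitrarily in each unsound site. Let $f(x)\in\{0,1\}$ be the majority selection status among the elements of $Z$ with given $x$. By expansion, all but an $O(\rho)$ fraction of the elements agree with $f$. Hence
$$\alpha:=\mathbb Ef=\tfrac13+O(\rho),\qquad\mathbb E_{x,d}\,f(x)f(x+d)=O(\rho).$$

The rest is the stability argument of [1, 8]. We include it, using a splitting of the coordinates as in [11]. Let $W_s$ be the Fourier weight of $f$ on level $s$. Averaging over $d$ multiplies level $s$ by $(-1/2)^s$, and $W_1+W_{\ge2}=\alpha-\alpha^2$. So
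$$O(\rho)\ge\alpha^2-\tfrac12W_1-\tfrac18W_{\ge2}=\tfrac\alpha2(3\alpha-1)+\tfrac38W_{\ge2}.$$
Thus $\|f-\ell\|_2^2=O(\rho)$, where $\ell=\alpha+\sum_jf_j(x_j)$ is the part of $f$ on levels zero and one. Also $W_1=2/9+O(\rho)$.

Split $\sum_jf_j=X+Y$ along any partition of the coordinates. Each $f_j$ has mean zero on three equally likely points, so $\mathbb Ef_j^4\le3(\mathbb Ef_j^2)^2$. The same inequality follows for $X$, $Y$, and $X+Y$. Independence, the identity $f^2=f$, and Hölder's inequality give
$$2\|X\|_2^2\|Y\|_2^2=\mathbb E\big[(\ell^2-\ell)XY\big]=\mathbb E\big[(\ell-f)(\ell+f-1)XY\big]\le O(\sqrt\rho)\,\|X\|_2\|Y\|_2.$$
Hence $\|X\|_2^2\|Y\|_2^2=O(\rho)$.

Some $f_j$ must carry at least a third of $W_1$, since otherwise we could choose a partition in which both $X$ and $Y$ do. Taking $X=f_j$ gives $\|f-\alpha-f_j\|_2^2=O(\rho)$. Rounding $\alpha+f_j$ yields a Boolean function of $x_j$ that differs from $f$ on an $O(\rho)$ fraction of points. Its mean is a multiple of $1/3$ and is close to $1/3$, so it is $\mathbf 1[x_j=a]$ for some $a$. ∎

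Fix such labels, and give each point of $\mathbb R^R$ the label of its cell. For $\mu\in\mathbb R^R$, define the *$\mu$-weight* of elements by spreading the mass $\mathcal N_\mu(Z)$ evenly over the elements of each cell $Z$.

**Lemma 5.** Fix a packing and a vector $\mu$ with $\|\mu\|_2\le m$. Let $\rho$ be the $\mu$-weight of the elements in unsound sites. Then two independent samples from $\mathcal N_\mu$ have different labels with probability at most $10^{-3}+O(m\rho)$.

*Proof.* For $s=0,\dots,m$, put $z^s=\mu+\xi\cos s\theta+\xi'\sin s\theta$. Then $z^0$ and $z^m$ are independent samples from $\mathcal N_\mu$. Let $E$ be the event that
$$\|\xi\|^2+\|\xi'\|^2\le10^4R\qquad\text{and}\qquad\langle\mu,\xi\rangle^2+\langle\mu,\xi'\rangle^2\le10^4m^2.$$
By Markov's inequality, $E$ fails with probability less than $10^{-3}$. On $E$, every $z^s$ lies in a bounded cell.

Let $\varphi=d\mathcal N_\mu/d\mathcal N_0$. Given $z^s$, the next point has covariance $\sin^2\theta\cdot I$, as it does under $\Gamma$, but its mean is shifted by $(1-\cos\theta)\mu$. So the density of the pair $(z^s,z^{s+1})$ with respect to $\Gamma$, evaluated at that pair, is
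$$\varphi(z^s)\exp\Big(\tfrac12\tan^2(\theta/2)\,\|\mu\|^2+\tan(\theta/2)\,\big\langle\mu,\ \xi'\cos s\theta-\xi\sin s\theta\big\rangle\Big).$$
Since $\tan(\theta/2)\le1/m$, this is $O(\varphi(z^s))$ on $E$. By symmetry, it is also $O(\varphi(z^{s+1}))$. The function $\varphi$ varies by at most a factor $e$ on a bounded cell. Therefore
$$\Pr[E,\ z^s\in Z,\ z^{s+1}\in Z']\le O(1)\cdot n(Z,Z')\min\left\{\frac{\mathcal N_\mu(Z)}{n(Z)},\frac{\mathcal N_\mu(Z')}{n(Z')}\right\}.\tag{9}$$

Suppose that $Z$ and $Z'$ have different labels. The two corresponding indicator functions differ on at least $4/9$ of all $x$. So for each of the $n(Z,Z')$ pairs of indices, at least $4/9$ of its links have a deviant end.

Sum (9) over such pairs of cells, and charge each term to these deviant ends. Each index is paired at most once, so the sum is at most a constant times the $\mu$-weight of the deviant elements. By Lemma 4, this is $O(\rho)$. A union bound over the $m$ steps completes the proof. ∎

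### 4.3 Finding an Underserved Population

*Proof of Theorem 2.* Set $m=\lfloor c_1/\epsilon\rfloor$ and $\tau=c_2\epsilon$, where $c_1\le1$ is a small constant and $c_2\ge1$ is a large one. No implicit constant below depends on $c_1$ or $c_2$. We take $\epsilon$ small enough that $m\ge1$ and $\tau\le1/2$.

Suppose that an $\epsilon$-approximation is supported on packings $1,\dots,K$, where $K\le(m/\tau)^2$. Write $\mathbb E_t$ for expectation under this approximation, whose probabilities may be unequal.

**The fixed point.** Define a continuous map $\Phi$ from $[0,\tau]^R$ to itself by
$$\Phi_j(\mu)=\tau\min\Big\{1,\ \sum_{t=1}^K\mathcal N_\mu\big(\text{the label in packing }t\text{ has first coordinate }j\big)\Big\}.$$
By Brouwer's theorem it has a fixed point $\mu$. This point satisfies
$$\|\mu\|_1\le\tau K\le\epsilon R,\qquad\|\mu\|_2\le\tau\sqrt K\le m.$$
All weights below are $\mu$-weights, and each port has the weight of its element.

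For packing $t$, let $\rho_t$ be the weight of the elements in unsound sites. Soundness of a site depends on a bounded number of vertices, each covered with probability at least $1-\epsilon$. Hence $\mathbb E_t\rho_t=O(\epsilon)$.

Let $(j_t,a_t)$ be a most likely label under $\mathcal N_\mu$, and let $1-\delta_t$ be its probability. Two independent labels agree with probability at most $1-\delta_t$. So Lemma 5 gives $\mathbb E_t\delta_t\le1/200$, if $c_1$ is small enough.

**Little weight can be lost in transfer.** Let $S_t$ and $D_t$ be the total weights of the supply ports and of the demand ports that packing $t$ uses in transfers. Clearly $S_t\le1/3+\rho_t$.

The wheels cover demand ports of total weight at most $4/3+2\rho_t$. By (8), the original lottery covers demand ports of expected weight
$$\frac43+\frac2{3R}\sum_j\mathcal N_\mu(z_j<0)\ \ge\ \frac53-\frac{\|\mu\|_1}R\ \ge\ \frac53-\epsilon.$$
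The approximation loses at most $2\epsilon$ of this. Therefore
$$\mathbb E_tD_t\ge\tfrac13-O(\epsilon),\qquad\mathbb E_t[S_t-D_t]\le O(\epsilon).\tag{10}$$

**Much weight is lost in transfer.** Consider a transfer in direction $j$ whose supply port lies in cell $Z$. Its demand weight is its supply weight times $\mathcal N_\mu(Z^j)/\mathcal N_\mu(Z)$. This ratio is at most one, because $\mu_j\ge0$. If $Z\subseteq\{z_j\ge1\}$, the ratio is at most $e^{-2\mu_j}\le1-\mu_j$.

Call an element *wrong* for packing $t$ if it is deviant or if its cell's label is not $(j_t,a_t)$. The wrong elements have weight $e_t\le\delta_t+O(\rho_t)$. An element that takes part in a transfer and is not wrong has $x_{j_t}=a_t$.

The two ends of a transfer in a direction other than $j_t$ differ in coordinate $j_t$, so one of them is wrong. Each element has three ports, so these transfers have total demand weight at most $3e_t$. The transfers in direction $j_t$ therefore have supply weight at least $D_t-3e_t$.

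Among them, those supplied from $\{z_{j_t}<1\}$ have supply weight at most
$$\tfrac13\,\mathcal N_\mu(z_{j_t}<1)+e_t\le0.29+e_t.$$
Each of the others loses at least a $\mu_{j_t}$ fraction of its weight. If $\delta_t\le1/2$, the fixed point equation gives $\mu_{j_t}\ge\tau/2$, and so
$$S_t-D_t\ge\frac\tau2\big(D_t-0.29-4\delta_t-O(\rho_t)\big).$$
This also holds when $\delta_t>1/2$, since the right side is then negative. Taking expectations and using (10), we obtain
$$O(\epsilon)\ge\frac\tau2\Big(\frac13-0.29-0.02-O(\epsilon)\Big)\ge\frac{c_2\,\epsilon}{100}$$
for small $\epsilon$. This is false when $c_2$ is large enough. Hence $K>(m/\tau)^2=\Omega(\epsilon^{-4})$, and Theorem 1 supplies the matching upper bound. ∎
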